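# Random Projections of Smooth Manifolds: A Short Proof by Prolonging Chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Baraniuk and Wakin that a random orthoprojector $\Phi:\mathbb R^N\to\mathbb R^M$ nearly preserves, up to scale, all distances on a well-conditioned compact submanifold $\mathcal M\subset\mathbb R^N$. Earlier proofs treat short and long chords separately and sample the tangent spaces along with the manifold. We show instead that a secant line, prolonged beyond its chord, leaves $\mathcal M$ no faster than it would leave a sphere with the same condition number. Hence *every* chord, however short, is nearly parallel to a chord of one finite sample of $\mathcal M$. The theorem then follows, with smaller constants, from the Johnson-Lindenstrauss lemma for that sample and the triangle inequality.

**Keywords.** Manifolds, random projections, condition number, reach, secant lines, Johnson-Lindenstrauss lemma.

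**AMS Subject Classification.** 53A07, 60D05, 68P30, 94A12.

## 1 Introduction

### 1.1 Concise models and stable embeddings

A family of signals governed by $K$ parameters often traces out a $K$-dimensional surface in a space $\mathbb R^N$ of far higher dimension. One would like to record such signals with a number of linear measurements that reflects $K$, while keeping distinct signals apart. A *stable embedding* does this: it is a linear map that multiplies all distances within the family by nearly the same factor. This paper asks how little geometry is needed to prove that a random projection is such a map.

### 1.2 From point clouds to manifolds

#### 1.2.1 Finite sets

For a finite family, stable embeddings come from the Johnson-Lindenstrauss (JL) lemma [11], which is a union bound applied to the estimate below. A *random orthoprojector* is an $M\times N$ matrix with orthonormal rows and uniformly distributed row space.

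**Lemma 1.1** (Johnson-Lindenstrauss) *Let $\Phi$ be an $M\times N$ random orthoprojector and $\Psi=\sqrt{N/M}\,\Phi$. For each $v\in\mathbb R^N$ and $\eta>0$,*

$$\Pr\Big(\big|\|\Psi v\|-\|v\|\big|>\eta\|v\|\Big)\le 2e^{-M\eta^2/2}.$$

Proof: Classical; included in Appendix A for completeness.

#### 1.2.2 Manifolds sampled at one scale

An infinite family can be handled by embedding a finite sample and extending the estimate by approximation, as was done for sparse signals in [2]. Baraniuk and Wakin [3] carried this out for manifolds. The obstacle is that chords can be arbitrarily short, and rounding the endpoints of a short chord to sample points destroys its direction.

Their solution is to add a net in the tangent space at each sample point, to bound the rotation of tangent spaces, and to argue separately for nearby and distant pairs. This uses three estimates of Niyogi, Smale, and Weinberger [13], on curvature, twisting, and self-avoidance. Yap, Wakin, and Rozell [14] follow the same general plan for structured matrices.

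#### 1.2.3 Manifolds sampled at all scales

Chaining removes the dependence on $N$; see Clarkson [4], Eftekhari and Wakin [8], and Dirksen [6]. Iwen, Schmidt, and Tavakoli [10] extend the theory to manifolds with boundary. In its most economical form, this approach covers the set of chord directions and then applies a general embedding theorem.

The covering step, however, still separates short chords from long ones, places nets in tangent spaces, and compares nearby tangent spaces. This remains so in the most recent version known to us, due to Dutta and Dutta [7, Lemma 27].

### 1.3 Contributions: One sample and one case

We prove the main theorem of [3] without any of those three steps. Given a chord, we prolong it in a straight line by a fixed amount. The new endpoint is still close to the manifold (Lemma 3.1), and the prolonged segment is long enough that rounding its ends barely changes its direction (Lemma 3.2). The proof starts from the definitions and relies on no result about manifolds from the papers above.

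Several ingredients have antecedents. The plan of sampling and then applying the JL lemma comes from [2, 3]. The empty ball property (Lemma 2.1) goes back to Federer [9]. Quadratic bounds on the gap between a manifold and its tangent planes are standard, as are bounds for the points *between* the ends of a chord (see [1]). The closest precedent we know for the prolongation is due to Katz and Katz [12]. In a qualitative study of the Kuratowski embedding, they continue the geodesic through two nearby points to a fixed length and round its end to a net. We have not seen the straight-line estimate of Lemma 3.1 elsewhere, nor the resulting reduction to a sample of the manifold alone.

Section 2 fixes the hypotheses, Section 3 states and proves the theorem, and Section 4 gives two further uses of the argument.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal M$ is a smooth compact $K$-dimensional submanifold of $\mathbb R^N$ with $1\le K<N$. As in [3, 13], it has no boundary (see Section 3.4). We write $\|\cdot\|$ for the Euclidean norm, $d_{\mathcal M}$ for geodesic distance, and $\operatorname{dist}(z,\mathcal M)=\min_{p\in\mathcal M}\|z-p\|$. If $p$ attains this minimum, then $z-p$ is normal to $\mathcal M$ at $p$, by the first derivative test.

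### 2.2 Condition number

**Definition 2.1** [3, 13] *The* condition number *of $\mathcal M$ is $1/\tau$, where $\tau\in(0,\infty)$ is the supremum of those $r$ for which $(p,\xi)\mapsto p+\xi$ embeds the set of pairs with $p\in\mathcal M$, $\xi$ normal at $p$, and $\|\xi\|<r$.*

We need only one consequence: an open ball of radius $\tau$ tangent to $\mathcal M$ contains no point of $\mathcal M$.

**Lemma 2.1** (Empty balls) *If $p,x\in\mathcal M$ and $\nu$ is a unit normal at $p$, then $\|x-p+\tau\nu\|\ge\tau$.*

Proof: Let $0<s<\tau$, put $c=p-s\nu$, and let $q$ be a point of $\mathcal M$ nearest to $c$. Then $c-q$ is normal at $q$ and has length at most $s$. Injectivity of the map in Definition 2.1 forces $q=p$. Hence $\|x-c\|\ge\|p-c\|=s$. Now let $s\uparrow\tau$. $\square$

### 2.3 Covering regularity

Call $A\subset\mathcal M$ a *$T$-sample* if each point of $\mathcal M$ lies within geodesic distance $T$, and hence within Euclidean distance $T$, of a point of $A$.

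**Definition 2.2** [3] *Let $V$ be the volume of $\mathcal M$. The manifold has* geodesic covering regularity *$R$ up to resolution $T_0$ if, for every $0<T\le T_0$, it has a $T$-sample of cardinality at most*

$$\Gamma(T):=\frac{R^KVK^{K/2}}{T^K}.$$

In particular, $\Gamma(T)\ge1$ for such $T$.

## 3 Main Results

### 3.1 Theory

**Theorem 3.1** *Suppose that $\mathcal M$ has condition number $1/\tau$, volume $V$, and geodesic covering regularity $R$ up to resolution $T_0$. Let $\epsilon,\rho\in(0,1)$ and $0<T\le\min\{T_0,\ \epsilon^2\tau/(100N)\}$. If $\Phi$ is an $M\times N$ random orthoprojector with*

$$N\ \ge\ M\ \ge\ \frac{8}{\epsilon^2}\Big(2\ln\Gamma(T)+\ln\frac1\rho\Big), \tag{1}$$

*then, with probability at least $1-\rho$, all distinct $x,y\in\mathcal M$ satisfy*

$$(1-\epsilon)\sqrt{\frac MN}\le\frac{\|\Phi x-\Phi y\|}{\|x-y\|}\le(1+\epsilon)\sqrt{\frac MN}. \tag{2}$$

Proof: Given in Section 3.2.

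This contains Theorem 3.1 of [3]. The requirement there, abbreviated as $M=O\big(\epsilon^{-2}K\log(NVR\tau^{-1}\epsilon^{-1})\log(1/\rho)\big)$, is given explicitly in [3, (11)] as

$$M\ge\frac{4+2\ln(1/\rho)}{\epsilon^2/200-\epsilon^3/3000}\,\ln\frac{1900^{2K}K^{K/2}N^{3K/2}R^KV}{\epsilon^{3K}\tau^K}. \tag{3}$$

That paper leaves $T_0$ implicit and uses the covering bound at $T=\epsilon^2\tau/(1900N)$, so we take the same $T$. The last logarithm in (3) then equals $\ln\Gamma(T)+K\ln(1900\sqrt N/\epsilon)$, which is at least $\max\{1,\ln\Gamma(T)\}$. The right side of (3) is therefore at least

$$\epsilon^{-2}\big(800\ln\Gamma(T)+400\ln(1/\rho)\big),$$

which is fifty times what (1) requires.

The statement of [3] about geodesic distances follows too.

**Corollary 3.1** *Whenever (2) holds throughout $\mathcal M$, all $x,y\in\mathcal M$ satisfy*

$$(1-\epsilon)\sqrt{M/N}\;d_{\mathcal M}(x,y)\le d_{\Phi\mathcal M}(\Phi x,\Phi y)\le(1+\epsilon)\sqrt{M/N}\;d_{\mathcal M}(x,y).$$

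Proof: Given in Section 3.3.

### 3.2 Proof of Theorem 3.1

Section 3.2.1 bounds how far a prolonged chord can stray from the manifold. Section 3.2.2 rounds the prolonged chord to a finite sample. Section 3.2.3 applies the JL lemma to that sample.

#### 3.2.1 Prolonging a chord

**Lemma 3.1** *Let $x$ and $x+hu$ lie on $\mathcal M$, where $h>0$ and $\|u\|=1$. Then for all $t\ge h$,*

$$\operatorname{dist}(x+tu,\mathcal M)\le\frac{t(t-h)}{2\tau}.$$

Proof: Given in Appendix B, by squaring the inequality of Lemma 2.1 and integrating once.

The point is that this bound does not blow up as $h\to0$.

#### 3.2.2 Sampling the manifold

A *chord direction* is a vector $u=(y-x)/\|y-x\|$, where $x,y\in\mathcal M$ are distinct.

**Lemma 3.2** *Let $A$ be a $T$-sample and $\delta=2\sqrt{T/\tau}$. Every chord direction $u$ is within distance $\delta$ of a vector $v=(b-a)/t$ with $a,b\in A$ and $t>0$.*

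Proof: Let $x$ and $x+hu$ be the ends of the chord, and set $t=h+\delta\tau$. By Lemma 3.1, the point $x+tu$ is within $t\delta/2$ of $\mathcal M$. So there are $a,b\in A$ with

$$\|x-a\|\le T,\qquad \|x+tu-b\|\le t\delta/2+T.$$

Since $t\ge\delta\tau$,

$$\Big\|u-\frac{b-a}{t}\Big\|\le\frac\delta2+\frac{2T}{\delta\tau}=\delta.\qquad\square$$

#### 3.2.3 Synthesis

Fix a $T$-sample $A$ with $\#A\le\Gamma(T)$, and let $\Psi=\sqrt{N/M}\,\Phi$. Apply Lemma 1.1 with $\eta=\epsilon/2$ to each of the at most $\Gamma(T)^2/2$ pairs in $A$. By (1), outside an event of probability at most $\Gamma(T)^2e^{-M\epsilon^2/8}\le\rho$, we have

$$\big|\|\Psi v\|-\|v\|\big|\le\frac\epsilon2\|v\|$$

for every multiple $v$ of a difference of points of $A$.

Suppose this holds. Let $u$ be any chord direction and take $v$ from Lemma 3.2. The operator norm of $\Psi$ is at most $\sqrt N$, and the choice of $T$ gives $\delta\le\epsilon/(5\sqrt N)$. Therefore

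$$\begin{aligned}\big|\|\Psi u\|-1\big|&\le\|\Psi(u-v)\|+\big|\|\Psi v\|-\|v\|\big|+\big|\|v\|-1\big|\\&\le\sqrt N\,\delta+\frac\epsilon2(1+\delta)+\delta\ \le\ \frac\epsilon2+\frac52\sqrt N\,\delta\ \le\ \epsilon.\end{aligned}\tag{4}$$

This is (2). $\square$

### 3.3 Proof of Corollary 3.1

We argue as in [3]. By (2), $\Phi$ is a homeomorphism from $\mathcal M$ onto $\Phi\mathcal M$, so it matches paths from $x$ to $y$ with paths from $\Phi x$ to $\Phi y$. The length of a path is the supremum of the lengths of its inscribed polygons, and (2) applies to each edge. Thus $\Phi$ multiplies the length of every path by a factor between $(1-\epsilon)\sqrt{M/N}$ and $(1+\epsilon)\sqrt{M/N}$. Taking the infimum over paths gives the claim. $\square$

### 3.4 Remarks

1. The proof uses no curvature bound for geodesics, no angle between tangent spaces, and no net in a tangent space. It compares the two metrics only through $\|x-y\|\le d_{\mathcal M}(x,y)$, so a Euclidean $T$-net in $\mathcal M$ would serve equally well.

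2. Appendix B proves the stronger inequality
$$\big(\operatorname{dist}(x+tu,\mathcal M)+\tau\big)^2-\tau^2\le t(t-h).$$
For a sphere of radius $\tau$ this is an equality, namely the classical formula for the power of a point.

3. The $O(\cdot)$ expression of [3] needs a normalization to be read literally, since it is not scale invariant for $K>1$ and vanishes as $\rho\to1$. This is why we compared (1) with (3). Suppose, for instance, that $V\ge1$, $VR\ge\tau$, and $\rho\le1/2$. Then $X=NVR/(\tau\epsilon)\ge N/\epsilon\ge2$, and at $T=\epsilon^2\tau/(1900N)$ we have $\Gamma(T)\le(1900X^2)^K\le X^{13K}$. So the bound in (1) is at most $8\epsilon^{-2}(26K\ln X+\ln(1/\rho))$, which is $O(\epsilon^{-2}K\log X\log(1/\rho))$.

4. The absence of boundary is implicit in [3]. A unit circle with a tiny arc removed would have $\tau=1$ under Definition 2.1, yet it violates the self-avoidance estimate [3, Lemma 2.3]. Manifolds with boundary are treated under different hypotheses in [10], and we make no claim about them.

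## 4 Stylized Applications

Neither of the following consequences of Lemma 3.2 is needed for Theorem 3.1.

### 4.1 Certifying an embedding from samples

The estimate (4) is deterministic. Let $\Psi$ be any linear map of norm at most $L$ that preserves the distances within a $T$-sample up to relative error $\eta$. The same three terms show that it preserves all distances on $\mathcal M$ up to relative error

$$\eta+2(1+\eta+L)\sqrt{T/\tau}.$$

So a map, even one learned from the sample, can be certified on the whole manifold without estimating any tangent space.

### 4.2 Removing the ambient dimension

Using Lemma 3.2 at every scale, in a standard chaining argument as in [4, 8], gives a bound of the type proved by Eftekhari and Wakin [8, Theorem 2].

**Proposition 4.1** *Theorem 3.1 remains true if the conditions on $T$ and $M$ are replaced by*

$$0<T\le\min\Big\{T_0,\frac{\epsilon^2\tau}{3600}\Big\},\qquad N\ge M\ge\frac8{\epsilon^2}\Big(2\ln\Gamma(T)+2K+\ln\frac4\rho\Big).$$

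Proof: For $j\ge0$, take a $4^{-j}T$-sample with at most $4^{Kj}\Gamma(T)$ points, and let $W_j$ be the set of its chord directions. Let $u$ be a chord direction of $\mathcal M$. Lemma 3.2 approximates $u$ to within $2^{-j}\epsilon/30$, and normalizing the (nonzero) approximant at most doubles the error. So there are $w_j\in W_j$ with $\|u-w_j\|\le2^{-j}\epsilon/15$. For $j\ge1$, it follows that $\|w_j-w_{j-1}\|\le2^{-j}\epsilon/5$.

Put $D_0=W_0$ and $D_j=\{w-w':w\in W_j,\ w'\in W_{j-1}\}$ for $j\ge1$. With $E=e^{2K}\Gamma(T)^2$, we have $\#D_0\le E$ and

$$\#D_j\le256^{Kj}\Gamma(T)^4\le E^{4j}\le E^{(j+1)^2}\qquad(j\ge1).$$

Apply Lemma 1.1 to each vector of $D_j$ with $\eta=(j+1)\epsilon/2$. Since $e^{-M\epsilon^2/8}\le\rho/(4E)$, the total failure probability is at most $2\sum_{j\ge0}(\rho/4)^{(j+1)^2}\le\rho$. When no failure occurs, the expansion $u=w_0+\sum_{j\ge1}(w_j-w_{j-1})$ gives, for every $u$,

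$$\big|\|\Psi u\|-1\big|\le\frac\epsilon2+\sum_{j\ge1}\frac{j+3}{2}\cdot\frac{2^{-j}\epsilon}{5}=\epsilon.\qquad\square$$

## A Proof of Lemma 1.1

This is the usual Chernoff argument (compare [5]), with a standard Gaussian comparison. Assume $\|v\|=1$. Then $M\|\Psi v\|^2$ has the law of $N\|P\theta\|^2$, where $\theta$ is uniform on the unit sphere and $P$ keeps the first $M$ coordinates.

Write a standard Gaussian vector in $\mathbb R^N$ as $z=\|z\|\theta$, with $\|z\|$ independent of $\theta$. Then $\mathbb E\big[\|Pz\|^2\mid\theta\big]=N\|P\theta\|^2$. For every real $\lambda<1/2$, Jensen's inequality gives

$$\mathbb E\,e^{\lambda M\|\Psi v\|^2}\le\mathbb E\,e^{\lambda\|Pz\|^2}=(1-2\lambda)^{-M/2}.$$

Given $s>0$, take $\lambda=(1-s^{-2})/2$. By Markov's inequality, the event $\|\Psi v\|\ge s$ (if $s>1$) or $\|\Psi v\|\le s$ (if $s<1$) has probability at most

$$s^Me^{-M(s^2-1)/2}\le e^{-M(s-1)^2/2},$$

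where we used $s\le e^{s-1}$. Take $s=1+\eta$ and, if $\eta<1$, also $s=1-\eta$. For $\eta\ge1$ the lower deviation cannot occur. $\square$

## B Proof of Lemma 3.1

Let $g(t)=\operatorname{dist}(x+tu,\mathcal M)$ and $F=(g+\tau)^2-\tau^2$. The function $g$ is Lipschitz, hence differentiable almost everywhere. We claim that at each $t>h$ where it is differentiable,

$$tF'(t)\le F(t)+t^2. \tag{5}$$

If $g(t)=0$, then $t$ minimizes $g$, so $F'(t)=0$ and (5) holds.

Otherwise, let $p\in\mathcal M$ be any nearest point to $x+tu$. Write $x+tu-p=g(t)\nu$, where $\nu$ is a unit normal at $p$. The function $s\mapsto\|x+su-p\|-g(s)$ is nonnegative and vanishes at $s=t$, so $g'(t)=\langle u,\nu\rangle$. Lemma 2.1 now gives

$$\tau^2\le\|x-p+\tau\nu\|^2=\|(g+\tau)\nu-tu\|^2=(g+\tau)^2-2t(g+\tau)g'+t^2,$$

which is (5).

Inequality (5) says that $(F(t)/t)'\le1$ almost everywhere. Since $F(t)/t$ is locally Lipschitz on $[h,\infty)$ and vanishes at $t=h$, integration yields

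$$2\tau g(t)\le F(t)\le t(t-h).\qquad\square$$

## References

[1] D. Attali, A. Lieutier, and D. Salinas. Vietoris-Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.*, 46(4):448–465, 2013.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28(3):253–263, 2008.

[3] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 9(1):51–77, 2009. Numbering follows the version revised in June 2007.

[4] K. L. Clarkson. Tighter bounds for random projections of manifolds. In *Proc. 24th Symp. on Computational Geometry*, pages 39–48. ACM, 2008.

[5] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 22(1):60–65, 2003.

[6] S. Dirksen. Dimensionality reduction with subgaussian matrices: A unified theory. arXiv:1402.3973.

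[7] S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds. arXiv:2612.50511.

[8] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. arXiv:1306.4748.

[9] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[10] M. A. Iwen, B. Schmidt, and A. Tavakoli. On fast Johnson-Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary. arXiv:2110.04193.

[11] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[12] K. U. Katz and M. G. Katz. Bi-Lipschitz approximation by finite-dimensional imbeddings. arXiv:0902.3126.

[13] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 39:419–441, 2008.

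[14] H. L. Yap, M. B. Wakin, and C. J. Rozell. Stable manifold embeddings with structured random matrices. arXiv:1209.3312.
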